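\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\parhead}[1]{\vspace{3pt}\par\noindent\textbf{#1}\hspace{.4em}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sb}{\mathcal{S}^*}
\newcommand{\ec}{\varepsilon_{\mathrm{conf}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\inj}{inj}

\begin{document}

\title{\emph{Conformal-DP} without Convexity: A Short Proof of the
Privacy Guarantee via Jacobi Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Conformal-DP mechanism of He, Tang, Rahimian and Joshi releases a
Fr\'echet mean on a Riemannian manifold under a privately learned
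conformal metric. Its $\varepsilon$-differential privacy rests on an
explicit bound for the sensitivity of that mean. Existing proofs of such
bounds confine the mean to a convex region, establish quadratic growth of
the Fr\'echet energy, and then estimate the effect of replacing a record.
In this paper, we give a simpler proof that treats the data as a function
of their mean. The derivative of this function consists of $N$ Jacobi
fields whose initial derivatives sum to zero, and adding $N$ copies of
one scalar inequality gives the bound. We obtain the privacy guarantee
with its original noise calibration. The proof needs the mean to be well
defined, as the mechanism does, but uses neither convexity nor an
injectivity radius. It therefore also closes a gap in the original
argument, which does not check the injectivity radius of the conformal
metric.
\end{abstract}

\section{Introduction}
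Directions, shapes and covariance matrices take values in curved spaces,
where the usual substitute for an average is the Fr\'echet mean. When
such data describe individuals, the mean must be randomized before it is
published.

Differential Privacy (DP) \cite{dwork} ties the amount of randomization
to the \emph{sensitivity}, the largest displacement that one record can
cause. Reimherr et al.\ \cite{reimherr} bound the sensitivity of the
Fr\'echet mean and use it to calibrate a Laplace mechanism on manifolds.
He et al.\ \cite{he} make this mechanism density-aware by first learning
a conformal metric $g^*$ from a private histogram. Their main theorem
\cite[Theorem~IV.3]{he} states that Laplace noise of rate $\ec/(2\Sb)$
under $g^*$ gives $\ec$-DP, where $\Sb$ is an explicit bound on the
sensitivity $\Delta^*$.

Passing from $\Delta^*\le\Sb$ to privacy takes three lines, due to
McSherry and Talwar \cite{mcsherry}, and we keep that step. The work lies
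in the inequality $\Delta^*\le\Sb$. In \cite{he} it is imported from
\cite{reimherr}, where it depends on convexity of a ball, a theorem
placing the mean in that ball, Hessian comparison, and a Lipschitz
estimate for the logarithm map.

This leads to the question we study: \textit{can the sensitivity be read
directly from the equation satisfied by the mean, without comparing two
energy functions on a convex region?} The mean $m$ and the vectors $v_i$
pointing from $m$ to the records satisfy $\sum_i v_i=0$. Instead of
solving for $m$, we use $(m,v_1,\dots,v_N)$ as coordinates for the data.
In Euclidean space, moving $m$ at unit speed then forces the records
$m+v_i$ to move at total speed at least $N$. We show that curvature
changes this only by an explicit factor. Our contributions are the
following:
\begin{itemize}
\item We prove $\Delta^*\le\Sb$ from the first variation formula, the
Jacobi equation and the inverse function theorem.
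\item We deduce the main theorem of \cite{he} and its two-stage version,
with unchanged constants. No lemma of \cite{he}, no comparison theorem
and no theorem about Fr\'echet means is invoked.
\item We show that uniqueness of the mean, which the mechanism
presupposes, suffices in place of the injectivity-radius hypothesis of
\cite{reimherr}. An example shows that the bound fails if uniqueness is
replaced by a tie-breaking rule.
\end{itemize}

Section~\ref{sec:bg} reviews earlier work and fixes notation.
Sections~\ref{sec:one} and~\ref{sec:two} treat the two stages of the
mechanism, and Section~\ref{sec:guar} covers composition and the role of
the hypotheses. All proofs are in the Appendix. The new argument is
Appendix~\ref{app:sens}.

\section{Related Work and Background}\label{sec:bg}

\parhead{Sensitivity of Fr\'echet Means.}
Stability estimates for the Riemannian center of mass go back to Karcher
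\cite{karcher}. Reimherr et al.\ \cite[Theorem~2]{reimherr} combine his
estimates with Afsari's results on the location of the mean
\cite{afsari}. Strong convexity also underlies the bounds of Brunel and
Serres \cite{brunel} and Chang et al.\ \cite{chang}. More recently,
Boukhateb et al.\ \cite[Proposition~4.8]{boukhateb} and Sch\"otz
\cite[Theorem~A.12]{schoetz} prove Lipschitz stability on convex domains
of radius below $\pi/(2\sqrt\kappa)$ in $\mathrm{CAT}(\kappa)$ spaces,
using variance and four-point inequalities. Sch\"otz obtains the optimal
constants there, and we do not improve them. An upper bound on sectional
curvature makes a manifold only locally $\mathrm{CAT}(\kappa)$, so these
results also need further information about $g^*$ before they apply.

\parhead{Origin of the Ingredients.}
Lemma~\ref{lem:jacobi} is a form of the classical Sturm argument behind
the Rauch and Hessian comparison theorems; see \cite{karcher}. That a
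mean is joined to each record by only one shortest geodesic is known from
Le and Barden \cite{le}. Arnaudon and Miclo \cite{arnaudon} and Groisser
et al.\ \cite{groisser} treat the mean and the data as joint variables,
constrained by the first-order equation, to study generic uniqueness.
What we add is the quantitative use of this viewpoint: a single summed
estimate gives both the smoothness of the mean and its sensitivity.

\parhead{Differential Privacy.}
Datasets $D=(x_1,\dots,x_N)$ and $D'$ are adjacent, written $D\sim D'$,
if they differ in one record. A mechanism $\mathcal A$ is
$\varepsilon$-DP if
$\mathbb P(\mathcal A(D)\in S)\le e^{\varepsilon}\,
\mathbb P(\mathcal A(D')\in S)$
for all $D\sim D'$ and all measurable $S$.

\parhead{Riemannian Geometry.}
Manifolds are connected and complete. Hence shortest geodesics exist and
closed bounded sets are compact. We use two further textbook facts
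\cite{lee}.
\begin{itemize}
\item \emph{First variation.} Deform a geodesic $c:[0,1]\to\M$ so that
$c(1)$ stays fixed and $c(0)$ moves with velocity $w$. Then
$\int_0^1|\dot c|^2$ has derivative $-2\langle\dot c(0),w\rangle$.
\item \emph{Jacobi equation.} For a vector field $v(t)$ along a curve
$m(t)$, the field $Y(s)=\partial_t\exp_{m(t)}(sv(t))$ along
$c(s)=\exp_m(sv)$ satisfies $Y''+\mathrm{Rm}(Y,\dot c)\dot c=0$, with
$Y(0)=\dot m$ and $Y'(0)=D_tv$.
\end{itemize}
We write $\sinc a=(\sin a)/a$, with $\sinc 0=1$. This function is
positive and decreasing on $[0,\pi)$. Table~\ref{tab:not} lists the main
symbols.

\begin{table}[t]
\centering
\caption{Main symbols.}\label{tab:not}
\begin{tabular}{ll}
\toprule
$g$, $g^*=\phi g$ & Original and conformal metrics.\\
$\kappa,\kappa^*\ge0$ & Upper bounds on their sectional curvatures.\\
$\rho$, $\mu_{g^*}$ & Distance and volume under $g^*$.\\
$X\subseteq B_r(m_0)$ & Set containing the admissible records.\\
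$R$, $b$ & $R=C_{\tau,\theta}\,r$ and $b=R\sqrt{\kappa^*}$.\\
$\eta(D)$ & Fr\'echet mean under $g^*$.\\
$\Delta^*$, $\Sb$ & Its sensitivity, and the bound \eqref{eq:S}.\\
\bottomrule
\end{tabular}
\end{table}

\section{Private Release of the Conformal Factor}\label{sec:one}

\subsection{The Sanitized Metric}
We recall Stage~1 of \cite{he}. Let $(\M,g)$ be closed, of dimension
$d\ge2$, with sectional curvature at most $\kappa\ge0$. The records are
counted in the Voronoi cells of $J$ public anchors. Independent Laplace
noise of scale $2/\varepsilon_\phi$ turns the counts $c(D)$ into
$\tilde c$. The normalized positive parts of $\tilde c$, or equal weights
if they all vanish, are used to mix smooth bumps around the anchors into
a density $\tilde f$. For a public $\upsilon>0$, the conformal metric is
$g^*=\phi g$, where $\phi=e^{2\sigma}$ and $\sigma$ is the smooth
solution of
\begin{equation}\label{eq:pde}
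(-\Delta_g+\upsilon)\sigma=\tilde f-\tilde f_{\max}.
\end{equation}

\subsection{Radius and Curvature under the Sanitized Metric}
The manifold is divided into a core $\mathcal C$ and a sparse region on
which $\phi\le\tau<1$. Every admissible record lies in the $g$-ball
$B_r(m_0)$ and is reached from $m_0$ by a shortest $g$-geodesic having at
most a fraction $\theta<1$ of its length in $\mathcal C$. Let $X$ be the
union of these geodesics. Thus $X=B_r(m_0)$ when $\theta$ is valid for
the whole ball. Put
\[
C_{\tau,\theta}=\theta+\sqrt\tau\,(1-\theta),\qquad R=C_{\tau,\theta}\,r.
\]
The following facts appear in \cite{he}. We reprove them to keep the
argument self-contained.

\begin{proposition}[Geometry of the Conformal Metric]\label{prop:geom}
Every point of $X$ is joined to $m_0$ by a smooth path in $X$ of
$g^*$-length at most $R$. If $|\nabla\sigma|_g^2\le C_1$ and
$\|\nabla^2\sigma\|_g\le C_2$, the sectional curvature of $g^*$ is at
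most
\[
\kappa^*=\frac1{\phi_{\min}}
\begin{cases}
\kappa+\tilde f_{\max}-\tilde f_{\min},&d=2,\\
\kappa+2C_2+C_1,&d\ge3.
\end{cases}
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

\section{Private Release of the Fr\'echet Mean}\label{sec:two}
In this section $g^*$ is fixed, and all lengths, geodesics and covariant
derivatives refer to it. We use only that $g^*$ is complete, that its
sectional curvature is at most some $\kappa^*\ge0$, and that $X$ has the
path property of Proposition~\ref{prop:geom}. In particular, $\M$ need
not be compact.

\subsection{The Conformal Laplace Distribution}
The statistic to be released is the point
\begin{equation}\label{eq:mean}
\eta(D)=\arg\min_{y\in\M}\sum_{i=1}^N\rho^2(y,x_i),\qquad D\in X^N.
\end{equation}
As in \cite{he}, this definition presupposes that the minimizer is unique
for each such $D$; see Section~\ref{sec:scope}. The mechanism
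$\mathcal A_{\mathrm{conf}}$ samples from
\[
\mathbb P\bigl(\mathcal A_{\mathrm{conf}}(D)\in S\bigr)
=\frac{I_{\eta(D)}(S)}{I_{\eta(D)}(\M)},
\]
where $I_m(S)=\int_S e^{-\lambda^*\rho(m,z)}\,d\mu_{g^*}(z)$. The
denominator is finite on a compact manifold. Otherwise its finiteness is
assumed, again as in \cite{he}.

\subsection{Conformal Sensitivity}
Let $\Delta^*=\sup_{D\sim D'}\rho(\eta(D),\eta(D'))$ and
$b=R\sqrt{\kappa^*}$. In this notation, the calibration constant of
\cite[Theorem~IV.2]{he} is
\begin{equation}\label{eq:S}
\Sb=\frac{2R}{N}\Bigl(1+\frac83b^2+\frac23\,\mathcal O\,b^4\Bigr),
\end{equation}
where $\mathcal O=\sup_{0<t<2b}G^{(4)}(t)$ and $G(t)=2(\tan t)/t-1$. The
last term is zero when $b=0$. When $b\ge\pi/4$, the pole of $G$ at
$\pi/2$ makes $\mathcal O=\Sb=\infty$, so $\Delta^*\le\Sb$ is trivial.

Curvature enters the proof only through the next inequality.

\begin{lemma}[Jacobi Field Inequality]\label{lem:jacobi}
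Let $Y$ be a Jacobi field along a geodesic $c:[0,1]\to\M$ with
$a=\sqrt{\kappa^*}\,|\dot c|<\pi$. Let $u=|Y|$, and let $u'(0)$ be its
right derivative at $0$. Then
\begin{equation}\label{eq:jacobi}
\sinc(a)\,\bigl(u(0)+u'(0)\bigr)\le u(1)+\frac{a^2}{3}\,u(0).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:jacobi}.
\end{proof}

We add up \eqref{eq:jacobi} over the $N$ geodesics from the mean to the
records. The terms $u'(0)$ cancel because the mean is a critical point.
The terms $a^2$ sum to at most $Nb^2$ because it is a minimizer.

\begin{theorem}[Conformal Sensitivity]\label{thm:sens}
Let $b<\pi/4$ and $\beta=\sinc(3b)-b^2/3$. Then $\beta>0$ and
\[
\Delta^*\le\frac{2R}{N\beta}\le\frac{2R}{N\cos 2b}\le\Sb .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sens}.
\end{proof}

\subsection{Privacy Calibration}

\begin{theorem}[Conformal-DP Guarantee]\label{thm:main}
With $\lambda^*=\ec/(2\Sb)$, the mechanism $\mathcal A_{\mathrm{conf}}$
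is $\ec$-DP. The same holds with any $\M$-valued statistic in place of
$\eta$ and any positive upper bound on its sensitivity in place of $\Sb$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For $b<\pi/4$ one may therefore use the larger rate $\ec N\beta/(4R)$.
Here $\beta>0.09$ throughout the range, whereas $\ec/(2\Sb)$ tends to
zero as $b\uparrow\pi/4$ with $R$ fixed.
\end{remark}

\section{Theoretical Guarantees for the Full Mechanism}\label{sec:guar}

\subsection{Composition Analysis}

\begin{corollary}[Two-Stage Guarantee]\label{cor:comp}
Suppose that, for every $\tilde c$, Stage~2 is defined and calibrated as
in Section~\ref{sec:two}, with parameters that are measurable functions
of $\tilde c$ and public information. Then releasing both $\tilde c$ and
the Stage-2 output is $(\varepsilon_\phi+\ec)$-DP.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
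\end{proof}

\subsection{Scope of the Hypotheses}\label{sec:scope}
The proof in \cite{he} applies \cite[Theorem~2]{reimherr} to $g^*$. That
theorem requires $2R<\inj(\M,g^*)$, which is not verified in \cite{he}.
Theorem~\ref{thm:sens} shows that this condition can be omitted whenever
\eqref{eq:mean} defines a statistic.

Every case covered by the original argument is included. Indeed, Afsari
\cite[Theorem~2.1]{afsari} shows that the minimizer is unique for data in
a ball of radius less than
$\frac12\min\{\inj(\M,g^*),\pi/\sqrt{\kappa^*}\}$. We quote this only to
compare hypotheses; our proofs do not use it.

One might try to dispense with uniqueness by choosing among the
minimizers. The sensitivity bound is then false, even if all the
numerical conditions of \cite{he} hold.

\begin{proposition}[Uniqueness Cannot Be Dropped]\label{prop:ex}
There is a Stage-1 metric on a flat three-dimensional torus, with
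$C_{\tau,\theta}<1$, $b<\pi/4$ and
$r<\frac12\min\{\inj(\M,g),\frac\pi2\kappa^{-1/2}\}$, such that every
rule for selecting a minimizer in \eqref{eq:mean} has
$\Delta^*\ge\frac12\sqrt{\phi_{\min}}$ for all even $N$. In particular,
$\Delta^*>\Sb$ for large even $N$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}. No other result depends on it.
\end{proof}

\subsection{Comparison of the Proofs}
Table~\ref{tab:cmp} compares our proof with the one obtained by unfolding
the citations in \cite{he}. The earlier proof joins two means by a
geodesic and needs convexity of the energy along all of it. We work only
at actual minimizers, where the one comparison with $m_0$ gives all the
control on distances that is needed.

\begin{table}[t]
\centering
\caption{Ingredients of the sensitivity bound.}\label{tab:cmp}
\begin{tabular}{p{0.52\linewidth}p{0.36\linewidth}}
\toprule
\textbf{Proof in \cite{he,reimherr}} & \textbf{This proof}\\
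\midrule
Injectivity-radius bound for $g^*$ & Not used\\
Convexity of the data ball & Not used\\
The mean lies in that ball \cite{afsari} & Triangle inequality\\
Hessian comparison, strong convexity, and a Lipschitz bound for
$\log$ \cite{karcher} & Lemma~\ref{lem:jacobi} and the inverse function
theorem\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have proved the privacy guarantee of Conformal-DP, including the
sensitivity bound that calibrates it, by summing one inequality for
Jacobi fields. The argument applies on any complete manifold with an
upper curvature bound, provided the mean is well defined on the data
domain. The utility statements of \cite{he} are separate claims and are
not addressed here. In view of Proposition~\ref{prop:ex}, a useful next
step is an efficient test, computed from the sanitized histogram, that
certifies uniqueness of the conformal mean.

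\appendix

\subsection{Proof for Proposition~\ref{prop:geom}}\label{app:geom}
\begin{proof}
Evaluating \eqref{eq:pde} at a minimum and at a maximum of $\sigma$ gives
$\tilde f_{\min}-\tilde f_{\max}\le\upsilon\sigma\le0$. So $\phi\le1$,
and each geodesic making up $X$ has $g^*$-length at most
$(\theta+\sqrt\tau(1-\theta))r=R$. Its initial segments are the required
paths.

For a plane with $g$-orthonormal basis $e_1,e_2$, the conformal change
formula \cite[Theorem~1.159]{besse} relates the two sectional curvatures
by
\[
\phi K^*=K-\sum_{j=1}^2\nabla^2\sigma(e_j,e_j)
+\sum_{j=1}^2(e_j\sigma)^2-|\nabla\sigma|_g^2 .
\]
The last two terms have nonpositive sum, so $\phi K^*\le\kappa+2C_2$. If
$d=2$, the Hessian term equals
$-\Delta_g\sigma=\tilde f-\tilde f_{\max}-\upsilon\sigma
\le\tilde f_{\max}-\tilde f_{\min}$.
Both bounds on $\phi K^*$ are nonnegative, and $\phi\ge\phi_{\min}$.
\end{proof}

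\subsection{Proof for Lemma~\ref{lem:jacobi}}\label{app:jacobi}
\begin{proof}
Assume $Y\not\equiv0$. Where $u>0$, the Jacobi equation and
$|u'|\le|Y'|$ give
\[
uu''=|Y'|^2-(u')^2+\langle Y'',Y\rangle\ge-a^2u^2 .
\]
The zeros of $Y$ are simple, hence finite in number, and $u'$ jumps
upward at each interior zero. Put $k(s)=\sin(a(1-s))/a\ge0$, read as
$1-s$ if $a=0$. Then $W=u'k-uk'$ satisfies $W'=(u''+a^2u)k\ge0$ and has
only upward jumps. The inequality $W(0^+)\le W(1^-)$ reads
\[
u'(0)\sinc a+u(0)\cos a\le u(1).
\]
Finally $\cos a\ge\sinc a-a^2/3$, because
$\sin a-a\cos a=\int_0^at\sin t\,dt\le a^3/3$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:sens}}\label{app:sens}
\begin{proof}
We first compare the constants. The alternating Taylor bounds for sine
and cosine give, for $b\le1$,
\[
\beta-\cos2b\ge\frac{b^2}{6}+\frac{b^4}{120}-\frac{81\,b^6}{560}\ge0 ,
\]
so $\beta\ge\cos 2b>0$. For $0<t<\pi/2$, the inequality $\sec t\le G(t)$
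rearranges to $t/2\le\tan(t/2)$. Taylor's theorem gives
$G(2b)\le1+\frac83b^2+\frac23\mathcal Ob^4$. It remains to prove
$\Delta^*\le2R/(N\beta)$.

Consider the vector bundle
\[
\mathcal N=\Bigl\{(m,v_1,\dots,v_N):v_i\in T_m\M,\
\textstyle\sum_iv_i=0\Bigr\}
\]
and the smooth map
\[
E:\mathcal N\to\M^N,\qquad E(m,v)=(\exp_mv_1,\dots,\exp_mv_N).
\]
Both manifolds have dimension $Nd$.

\textbf{Step 1: Lifting a dataset to $\mathcal N$.}
Let $D\in X^N$ and $m=\eta(D)$. Choose $v_i$ with $\exp_mv_i=x_i$ and
$|v_i|=\rho(m,x_i)$. Then $\sum_iv_i=0$. Otherwise, by first variation,
moving the common starting point of these geodesics in the direction
$\sum_iv_i$ would lower their total energy, and hence
$\sum_i\rho^2(\cdot,x_i)$. The identity holds for every choice of the
$v_i$, so changing one at a time shows that each is unique. Write
$\Lambda(D)=(m,v)\in\mathcal N$, so that $E(\Lambda(D))=D$.

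Comparing $m$ with $m_0$ in \eqref{eq:mean} gives the first bound in
\begin{equation}\label{eq:size}
\sum_i|v_i|^2\le NR^2,\qquad \max_i|v_i|\le3R .
\end{equation}
The second follows because some $|v_j|\le R$ and $\rho(x_j,x_i)\le2R$.

The map $\Lambda$ is continuous. If $D_n\to D$ in $X^N$, then
$\Lambda(D_n)$ stays in a compact set by \eqref{eq:size}. Any limit point
consists of a minimizer for $D$ and shortest geodesics to its records, so
it equals $\Lambda(D)$.

\textbf{Step 2: Summing the Jacobi inequality.}
Take any smooth curve $(m(t),v(t))$ in $\mathcal N$ through $\Lambda(D)$,
and put $x_i(t)=\exp_{m(t)}v_i(t)$. We claim that, at $\Lambda(D)$,
\begin{equation}\label{eq:key}
N\beta\,|\dot m|\le\sum_i|\dot x_i| .
\end{equation}
We may assume $\dot m\ne0$. Let
$Y_i(s)=\partial_t\exp_{m(t)}(sv_i(t))$ and $u_i=|Y_i|$. Then
$u_i(0)=|\dot m|$, $u_i(1)=|\dot x_i|$, and
\[
\sum_iu_i'(0)=\Bigl\langle D_t\sum_iv_i,\frac{\dot m}{|\dot m|}
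\Bigr\rangle=0 .
\]
By \eqref{eq:size}, the numbers $a_i=\sqrt{\kappa^*}\,|v_i|$ satisfy
$a_i\le3b<\pi$ and $\sum_ia_i^2\le Nb^2$. The right side of
\eqref{eq:jacobi} is nonnegative, so that inequality remains true when
$\sinc(a_i)$ is replaced by the smaller positive number $\sinc(3b)$.
Summing over $i$ gives
\[
N\sinc(3b)\,|\dot m|\le\sum_i|\dot x_i|+\frac{Nb^2}{3}\,|\dot m| ,
\]
which is \eqref{eq:key}.

\textbf{Step 3: Moving one record.}
Suppose all $\dot x_i=0$. Then $\dot m=0$ by \eqref{eq:key}, so
$u_i(0)=u_i(1)=0$, and \eqref{eq:jacobi} gives $|D_tv_i|=u_i'(0)\le0$.
Thus $dE$ is injective at $\Lambda(D)$, and $E$ has a smooth local
inverse there. Since $\Lambda$ is continuous, it agrees with this inverse
near $D$. Consequently, along any smooth path of datasets in $X^N$, the
mean moves smoothly and satisfies \eqref{eq:key}.

Given $D\sim D'$, move the differing record within $X$ to $m_0$, and then
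to its new position, keeping the other records fixed. Each leg has length
at most $R$. Integrating \eqref{eq:key} yields
$N\beta\,\rho(\eta(D),\eta(D'))\le2R$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:main} and
Corollary~\ref{cor:comp}}\label{app:main}
\begin{proof}
This is the argument of \cite{mcsherry}. If $\Sb=\infty$, then
$\lambda^*=0$ and the output does not depend on the data. Otherwise let
$m,m'$ be the values of the statistic on $D\sim D'$. Since
$\Delta^*\le\Sb$, the triangle inequality gives
$\lambda^*|\rho(m,z)-\rho(m',z)|\le\ec/2$ for all $z$. Hence
\[
I_m(S)\le e^{\ec/2}I_{m'}(S),\qquad I_m(\M)\ge e^{-\ec/2}I_{m'}(\M),
\]
and dividing proves the theorem.

For the corollary, one substitution changes $c(D)$ by at most $2$ in
$\ell^1$. So the density of $\tilde c$ changes by a factor at most
$e^{\varepsilon_\phi}$. Given $\tilde c$, the probability of each section
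of a measurable event changes by a factor at most $e^{\ec}$. Multiply
these bounds and integrate over $\tilde c$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:ex}}\label{app:ex}
\begin{proof}
\textbf{Step 1: The metric.}
Let $\M=(\mathbb R/4\mathbb Z)^3$, which has injectivity radius $2$. Take
$m_0=0$ and a single anchor at $0$, with a bump of radius at most $1$.
Then $\tilde f$ does not depend on the data and vanishes outside the slab
$U=\{|y_1|<1\}$. The reflection $T(y)=(2-y_1,y_2,y_3)$ fixes $\partial U$
and maps $U$ to the complementary slab. On $U$, the function
$w=\sigma-\sigma\circ T$ solves $(-\Delta_g+\upsilon)w=\tilde f$ with
zero boundary values. The strong maximum principle gives $w>0$ on $U$,
and likewise $\sigma<0$ on $\M$.

We may therefore take $\mathcal C=\emptyset$, $\theta=0$ and
$\tau=\max\phi<1$. The maximum principle, applied to \eqref{eq:pde} and
its derivatives, gives $\|\sigma\|_{C^2}=O(1/\upsilon)$. For small
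$\kappa>0$ and large $\upsilon$ we thus have $\kappa\le\kappa^*<1/4$, and
the stated inequalities hold for every $r<1$.

\textbf{Step 2: The minimizers.}
Let $x_\pm=(\pm t,0,0)$ and, for $0\le\alpha\le1$,
\[
F_\alpha=\frac\alpha2\bigl(\rho^2(\cdot,x_+)+\rho^2(\cdot,x_-)\bigr)
+(1-\alpha)\rho^2(\cdot,0).
\]
For the flat metric and $t=1$, every minimizer of every $F_\alpha$ is $0$
or $T(0)$. Let $V$ be the closed flat ball of radius $1/2$ about $0$. By
compactness, all minimizers under $g^*$ lie in $V\cup T(V)$ once
$\upsilon$ is large and $t$ is near $1$. Fix such an $\upsilon$.

Since $w>0$, reflecting the part of a path that lies in $U$ strictly
shortens it. So for $t=1$ and each $y\in V$, the point $T(y)$ is strictly
closer than $y$ to both $x_+$ and $x_-$. By compactness this persists for
$t<1$ close to $1$. Fix such a $t$, and take $r\in(t,1)$. Then $F_0$ is
minimized only in $V$, and $F_1$ only in $T(V)$.

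\textbf{Step 3: The jump.}
For $0\le j\le N/2$, let $D_j$ have $j$ records at each of $x_\pm$ and
the rest at $0$. Its energy is $NF_{2j/N}$. For some $j$, the selected
minimizer lies in $V$ for $D_j$ and in $T(V)$ for $D_{j+1}$. These sets
are at $g^*$-distance at least $\sqrt{\phi_{\min}}$, and the two datasets
differ by two substitutions. Hence $2\Delta^*\ge\sqrt{\phi_{\min}}$,
whereas $\Sb=O(1/N)$.
\end{proof}

\end{document}
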